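\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Remark}{Remark}[Proposition]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\Bu}{\mathcal{B}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact Gelbrich bound for the Sinkhorn divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We compute the infimum of the Sinkhorn divergence with quadratic cost over all pairs of probabilities on $\R^d$ with given means and covariance matrices. It is the convex envelope of the Gaussian formula, and it is approached by contaminated normal laws. Whenever the covariances are positive definite and distinct it is strictly smaller than the Gaussian value, so the entropic Gelbrich bound of del Barrio and Loubes does not survive debiasing. The Gaussian value multiplied by $1/\sqrt2$ is always a lower bound, and this constant is optimal in every dimension and for every regularization parameter.
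\end{abstract}

\section{Introduction.}

Two moments are enough to bound the quadratic transportation cost from below. If $P$ and $Q$ are probabilities on $\R^d$ with means $\mu_1,\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$, Gelbrich's inequality \cite{Gelbrich} states that
$$\mathcal{W}_2^2(P,Q)\geq \|\mu_1-\mu_2\|^2+\Bu(\Sigma_1,\Sigma_2),$$
where
$$\Bu(\Sigma_1,\Sigma_2)=\Tr\Sigma_1+\Tr\Sigma_2-2\Tr\big(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}\big)^{1/2}.$$
Equality holds for Gaussian laws. Thus a Gaussian fit never overstates the cost.

Del Barrio and Loubes \cite[Theorem 2.3]{dBL} extended this principle to the entropic regularization of the transportation problem \cite{Cuturi}. Their cost $\mathcal{W}^2_{2,\varepsilon}$ penalizes a coupling by $\varepsilon$ times its negative differential entropy, and they show that Gaussian laws minimize it under moment constraints. This cost can be negative and does not vanish for $P=Q$. For comparing distributions one normally uses its debiased form, the Sinkhorn divergence \cite{Genevay,Feydy},
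$$S_\varepsilon(P,Q)=\OT_\varepsilon(P,Q)-\tfrac12\OT_\varepsilon(P,P)-\tfrac12\OT_\varepsilon(Q,Q),$$
$$\OT_\varepsilon(P,Q)=\min_{\pi\in\Pi(P,Q)}\int\|x-y\|^2d\pi(x,y)+\varepsilon K(\pi|P\otimes Q).$$
Here $\Pi(P,Q)$ is the set of couplings and $K$ is the Kullback-Leibler divergence. For laws with finite entropy, $S_\varepsilon$ is unchanged if $\OT_\varepsilon$ is replaced by $\mathcal{W}^2_{2,\varepsilon}$. It is natural to ask how much of the entropic Gelbrich bound holds for $S_\varepsilon$. The result of \cite{dBL} does not decide this, since it controls two of the three terms in the wrong direction. \vskip .1in

Several related facts are known. The Gaussian value
$$G_\varepsilon(\Sigma_1,\Sigma_2)=S_\varepsilon\big(N(0,\Sigma_1),N(0,\Sigma_2)\big)$$
has a closed form \cite{dBL,Janati,Mallasto}, and its Hessian on the diagonal is computed in \cite{Lavenant,BLZ}. A Gelbrich bound for an entropic cost without debiasing, when one of the laws is Gaussian, is used for robust control in \cite{Cescon}. For arbitrary laws, Feng \cite[Theorem 6.4]{Feng} bounds $S_\varepsilon$ below by a fraction of $\mathcal{W}_2^2$ minus a multiple of $\varepsilon d$. This gives a moment bound with an additive error which grows with the dimension. The closest sharp result that we know is due to Zou, Chen, \"Ozg\"ur and Wang \cite[Proposition 6]{Zou}: among laws with a given covariance, the Gaussian maximizes $\OT_\varepsilon(Q,Q)$. This settles our question when $P$ is a point mass, and in that case the Gaussian is extremal. \vskip .1in

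We solve the problem for all covariances. Our results are as follows.

\begin{itemize}
\item For all means and positive semidefinite covariances, the infimum of $S_\varepsilon$ equals $\|\mu_1-\mu_2\|^2+L_\varepsilon(\Sigma_1,\Sigma_2)$, where
\begin{equation}\label{defL}
L_\varepsilon(\Sigma_1,\Sigma_2)=\min_{\substack{0\preceq A\preceq\Sigma_1\\ 0\preceq B\preceq\Sigma_2}}\big[G_\varepsilon(A,B)+\Bu(\Sigma_1-A,\Sigma_2-B)\big].
\end{equation}
Moreover, $L_\varepsilon$ is the largest jointly convex function below $G_\varepsilon$ (Theorem \ref{main}).
\item If the covariances are positive definite and distinct, the infimum is not attained. In particular $L_\varepsilon<G_\varepsilon$, and the Gaussian lower bound fails for every such pair (Theorem \ref{main}).
\item For commuting positive definite covariances, $L_\varepsilon$ is a sum of explicit scalar maxima. For any fixed pair of distinct positive definite covariances, $\Bu-L_\varepsilon$ is of exact order $\varepsilon$ as $\varepsilon\to0$, whereas $\Bu-G_\varepsilon=O(\varepsilon^2)$ (Theorem \ref{explicit}).
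\item We always have $L_\varepsilon\geq G_\varepsilon/\sqrt2$, and the constant is optimal (Theorem \ref{sqrt2}). The same constant governs the variation around a debiased barycenter (Theorem \ref{bary}).
\end{itemize}

Formula (\ref{defL}) describes the nearly extremal laws. They have Gaussian cores with covariances $A$ and $B$. The remaining variance is carried by rare outliers, as in Tukey's contamination model \cite{Tukey}, and these are matched at a negligible cost in entropy. The main work is to prove that nothing does better. Our starting point is the proof of $S_\varepsilon\geq0$ by Feydy et al.\ \cite{Feydy}, which combines the two self-transport potentials with positive definiteness of the Gaussian kernel. We use two different Gaussian kernels on $\R^{2d}$ instead, built from the Lagrange multipliers of (\ref{defL}) and the Riccati equation of \cite{dBL}.

\section{Debiased optimal transport with given moments.}

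All probabilities have finite second moments. We write $|M|$ for the determinant, $\ip{M}{M'}=\Tr(M^TM')$, $I$ for the identity of the appropriate size, and $M\preceq M'$ if $M'-M$ is positive semidefinite. The letters $A,B,C,D,\Sigma_i$ denote positive semidefinite $d\times d$ matrices.

Centering $P$ and $Q$ lowers $S_\varepsilon(P,Q)$ by exactly $\|\mu_1-\mu_2\|^2$. Also, $S_\varepsilon(P,Q)=\frac\varepsilon2S_2(P',Q')$, where $P',Q'$ are the images of $P,Q$ under $x\mapsto\sqrt{2/\varepsilon}\,x$. Hence
\begin{equation}\label{scaling}
G_\varepsilon(A,B)=\tfrac\varepsilon2G_2\big(\tfrac2\varepsilon A,\tfrac2\varepsilon B\big),\qquad
L_\varepsilon(A,B)=\tfrac\varepsilon2L_2\big(\tfrac2\varepsilon A,\tfrac2\varepsilon B\big).
\end{equation}
In the proofs we therefore take centered laws and $\varepsilon=2$, and we drop the subscript. With $\MI$ denoting mutual information, put
$$F(P,Q)=\max\big\{\E\,\xi\cdot\eta-\MI(\xi;\eta):\ \xi\sim P,\ \eta\sim Q\big\}.$$
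Expanding the square gives
\begin{equation}\label{SF}
S(P,Q)=F(P,P)+F(Q,Q)-2F(P,Q).
\end{equation}
Given $(\xi,\eta)$, we can draw $\xi'\sim P'$ optimally coupled with $\xi$ for $\mathcal{W}_2$ and conditionally independent of $\eta$. Then $\MI(\xi';\eta)\leq\MI(\xi;\eta)$, so
$$|F(P,Q)-F(P',Q)|\leq\mathcal{W}_2(P,P')\,(\E\|\eta\|^2)^{1/2}.$$
Thus $F$ and $S$ are continuous with respect to $\mathcal{W}_2$.

\medskip
We now put the Gaussian formulas in a convenient form. Let
$$h(u)=\frac{2}{1+\sqrt{1+4u}},\qquad g(u)=2uh(u)+\log h(u),$$
so that $uh^2+h=1$ and $g'=h$. Both functions are holomorphic near $[0,\infty)$, which contains the spectrum of $AB$. The closed form in \cite[Theorem 2.2]{dBL} and \cite[Theorem 1]{Janati}, extended by continuity to singular matrices, reads $2F(N(0,A),N(0,B))=\Tr g(AB)$. Therefore
\begin{equation}\label{G}
G(A,B)=\tfrac12\Tr g(A^2)+\tfrac12\Tr g(B^2)-\Tr g(AB).
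\end{equation}
This function is smooth up to the boundary of the semidefinite cone. Since $g(u)=2\sqrt u+O(\log(2+u))$ on $[0,\infty)$, there is a constant $c_d$ such that
\begin{equation}\label{GB}
|G(A,B)-\Bu(A,B)|\leq c_d\log(2+\Tr A+\Tr B).
\end{equation}
The matrix $X=X(A,B)=Bh(AB)=B^{1/2}h(B^{1/2}AB^{1/2})B^{1/2}$ is positive semidefinite and solves the Riccati equation
\begin{equation}\label{riccati}
XAX+X=B.
\end{equation}
We set $R_A=X(A,A)$ and
$$U_0(A,B)=I+X(A,B)-R_A,\qquad V_0(A,B)=U_0(B,A),$$
$$\kappa(A,B)=\log|h(AB)|-\tfrac12\log|h(A^2)|-\tfrac12\log|h(B^2)|.$$
From (\ref{G}) we get $\nabla_AG=I-U_0$, $\nabla_BG=I-V_0$ and
\begin{equation}\label{euler}
G(A,B)=\ip{I-U_0}{A}+\ip{I-V_0}{B}-\kappa(A,B).
\end{equation}
We also use the classical formula \cite{OP}
\begin{equation}\label{sdp}
\Bu(C,D)=\min\big\{\ip{J}{\Gamma}:\ \Gamma\succeq0,\ \Gamma_{11}=C,\ \Gamma_{22}=D\big\},\qquad
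J=\begin{bmatrix}I&-I\\-I&I\end{bmatrix},
\end{equation}
where $\Gamma_{ij}$ are the $d\times d$ blocks of $\Gamma$.

\medskip
The next definition records the first order conditions of (\ref{defL}). We say that a pair of symmetric matrices $(U,V)$ is \emph{admissible for} $(A,B)$ if, with $E_1=U-U_0(A,B)$ and $E_2=V-V_0(A,B)$,
\begin{equation}\label{adm}
M:=\begin{bmatrix}U&-I\\-I&V\end{bmatrix}\succeq0,\qquad E_1\succeq0,\quad E_2\succeq0,\qquad E_1A=E_2B=0.
\end{equation}
In that case (\ref{euler}) remains true with $U,V$ in place of $U_0,V_0$. Our first result turns an admissible pair into the two Gaussian kernels that we need.

\begin{Proposition}\label{matrices}
If $(U,V)$ is admissible for $(A,B)$, then there are $2d\times d$ matrices $N_1,N_2$ and positive definite $2d\times2d$ matrices $\Omega_1,\Omega_2$ such that
$$\|N_1x-N_2y\|^2=x^TUx+y^TVy-2x\cdot y,\qquad x,y\in\R^d,$$
and
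\begin{equation}\label{omega}
\Omega_1+\Omega_2=2I,\qquad N_i^T\Omega_i^{-1}N_i=I+E_i,\qquad|\Omega_1\Omega_2|=e^{-2\kappa(A,B)}.
\end{equation}
Furthermore, if $E_1=E_2=0$, then $U=V=I$ and $A=B$.
\end{Proposition}

\noindent\textbf{Proof.} We have $I-R_A^2=h(A^2)$, so the eigenvalues of $R_A$ lie in $[0,1)$ and $A=R_A(I-R_A^2)^{-1}$. Define $\Lambda_1=R_A(I-R_A)^{-1}$. Then
$$\Lambda_1=A(I+R_A),\qquad I+2\Lambda_1=(I+R_A)(I-R_A)^{-1}=(I+R_A)^2h(A^2)^{-1}.$$
Define $\Lambda_2$ from $B$ in the same way and put $\Lambda=\diag(\Lambda_1,\Lambda_2)$. Let $M_0$ be the matrix $M$ with $U_0,V_0$ in place of $U,V$. We claim that
\begin{equation}\label{claim}
|I+\Lambda M_0|=e^{-\kappa}|I+2\Lambda|^{1/2},\qquad
\big(M_0(I+\Lambda M_0)^{-1}\big)_{ii}=(I+2\Lambda_i)^{-1}.
\end{equation}

Suppose first that $A$ and $B$ are positive definite, and write $X=X(A,B)$, $Y=X(B,A)$. Since $A^{-1}=R_A^{-1}-R_A$,
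$$\Lambda^{-1}+M_0=\begin{bmatrix}A^{-1}+X&-I\\-I&B^{-1}+Y\end{bmatrix}=\Xi^{-1},
\qquad\Xi=\begin{bmatrix}A&AX\\XA&B\end{bmatrix}.$$
The last inversion is Proposition 2.1 of \cite{dBL} and the remark following it. It can be checked directly from (\ref{riccati}) and $XA=BY$. Now $I+\Lambda M_0=\Lambda\Xi^{-1}$ and $|\Xi|=|A||X|=|A||B||h(AB)|$. Hence
$$|I+\Lambda M_0|=\frac{|I+R_A||I+R_B|}{|h(AB)|},$$
which is the first identity in (\ref{claim}). Next, $M_0(I+\Lambda M_0)^{-1}=\Lambda^{-1}-\Lambda^{-1}\Xi\Lambda^{-1}$. Its first diagonal block is $\Lambda_1^{-1}(I-(I+R_A)^{-1})=(I+2\Lambda_1)^{-1}$, and the second is computed in the same way. For singular $A$ or $B$ the determinant identity follows by continuity. It shows that $I+\Lambda M_0$ is invertible, so the second identity also passes to the limit.

Let $E=\diag(E_1,E_2)$, so that $M=M_0+E$. By (\ref{adm}), $E\Lambda=\Lambda E=0$. Consequently
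$$I+\Lambda M=I+\Lambda M_0,\qquad M(I+\Lambda M)^{-1}=M_0(I+\Lambda M_0)^{-1}+E.$$
Split $N=M^{1/2}$ into column blocks as $N=[N_1,\,-N_2]$. This gives the required formula for $\|N_1x-N_2y\|^2$. Set
$$W=I+N\Lambda N^T=I+N_1\Lambda_1N_1^T+N_2\Lambda_2N_2^T,\qquad\Omega_i=W-2N_i\Lambda_iN_i^T.$$
Clearly $\Omega_1+\Omega_2=2I$. We have $|W|=|I+\Lambda M|$ and $N^TW^{-1}N=M(I+\Lambda M)^{-1}$, so (\ref{claim}) yields
$$N_i^TW^{-1}N_i=(I+2\Lambda_i)^{-1}+E_i,\qquad 2\Lambda_iN_i^TW^{-1}N_i=I-(I+2\Lambda_i)^{-1}.$$
The last matrix has the same nonzero eigenvalues as $2W^{-1/2}N_i\Lambda_iN_i^TW^{-1/2}$, and they are smaller than one. Thus $\Omega_i$ is positive definite and $|\Omega_i|=|W|/|I+2\Lambda_i|$, which gives $|\Omega_1\Omega_2|=e^{-2\kappa}$. Finally, $\Omega_iW^{-1}N_i=N_i(I+2\Lambda_i)^{-1}$, and therefore
$$N_i^T\Omega_i^{-1}N_i=N_i^TW^{-1}N_i\,(I+2\Lambda_i)=I+E_i.$$

Assume now that $E_1=E_2=0$. Then $\tilde N_i=\Omega_i^{-1/2}N_i$ are isometries. The matrices $\Omega_1,\Omega_2$ commute and $\Omega_1\Omega_2=I-(\Omega_2-I)^2$. For a unit vector $x$,
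$$1=N_1x\cdot N_2x=\tilde N_1x\cdot(\Omega_1\Omega_2)^{1/2}\tilde N_2x\leq\big(1-\|(\Omega_2-I)\tilde N_2x\|^2\big)^{1/2}.$$
So $\Omega_2\tilde N_2=\tilde N_2$, whence $N_2=\tilde N_2$ and $V=N_2^TN_2=I$. Likewise $U=I$. Since $E_1=0$, this means $X(A,B)=R_A$, and (\ref{riccati}) gives $B=A$. \hfill$\Box$

\bigskip
We show next that each admissible pair gives an affine lower bound for $S$ which is valid for all probabilities.

\begin{Proposition}\label{affine}
Let $(U,V)$ be admissible for $(A,B)$. If $P$ and $Q$ are centered, with covariance matrices $\Sigma_1$ and $\Sigma_2$, then
\begin{equation}\label{affinebound}
S(P,Q)\geq\ip{I-U}{\Sigma_1}+\ip{I-V}{\Sigma_2}-\kappa(A,B).
\end{equation}
If $\Sigma_1,\Sigma_2$ are positive definite and equality holds, then $U=V=I$ and $A=B$.
\end{Proposition}

\noindent\textbf{Proof.} When the cost is integrable with respect to the product of the marginals, the optimal entropic plan is unique and has a density of Gibbs form with integrable potentials (see \cite[Section 4]{Nutz}). By symmetry, there is $u\in L_1(P)$ such that the optimal plan for $\OT(P,P)$ is
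$$d\pi_P(x,x')=e^{u(x)+u(x')-\frac12\|x-x'\|^2}dP(x)dP(x').$$
In particular $\OT(P,P)=4\int u\,dP$. Let $v$ be the corresponding function for $Q$.

Take $N_i,\Omega_i$ from Proposition \ref{matrices}, and let $\varphi_i$ be the square root of the density of $N(0,\frac14\Omega_i)$ on $\R^{2d}$. Completing the square, and using $\Omega_1+\Omega_2=2I$ in the second line, we find
\begin{eqnarray*}
\int\varphi_i(z-a)\varphi_i(z-a')dz&=&e^{-\frac12(a-a')^T\Omega_i^{-1}(a-a')},\\
\int\varphi_1(z-a)\varphi_2(z-a')dz&=&|\Omega_1\Omega_2|^{1/4}e^{-\frac12\|a-a'\|^2}.
\end{eqnarray*}
Define
$$\alpha(z)=\int e^{u(x)}\varphi_1(z-N_1x)dP(x),\qquad\beta(z)=\int e^{v(y)}\varphi_2(z-N_2y)dQ(y).$$
By Tonelli's theorem and (\ref{omega}),
\begin{equation}\label{alphanorm}
\int\alpha^2=\int e^{-\frac12(x-x')^TE_1(x-x')}d\pi_P(x,x')\leq1.
\end{equation}
Similarly $\int\beta^2\leq1$. With $w(x,y)=u(x)+v(y)-\frac12\|N_1x-N_2y\|^2$, the Cauchy-Schwarz inequality gives
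$$e^{-\kappa/2}\int e^w\,d(P\otimes Q)=\int\alpha\beta\leq1.$$
Let $\pi$ be optimal for $\OT(P,Q)$. Then $w\in L_1(\pi)$, and Jensen's inequality gives
$$\int w\,d\pi-K(\pi|P\otimes Q)\leq\log\int e^w\,d(P\otimes Q)\leq\frac\kappa2.$$
After multiplication by two this becomes
$$\tfrac12\OT(P,P)+\tfrac12\OT(Q,Q)\leq\int\|N_1x-N_2y\|^2d\pi+2K(\pi|P\otimes Q)+\kappa.$$
The right-hand side equals $\OT(P,Q)-\ip{I-U}{\Sigma_1}-\ip{I-V}{\Sigma_2}+\kappa$. This proves (\ref{affinebound}).

Equality in (\ref{affinebound}) forces equality in (\ref{alphanorm}). Since $\pi_P$ is equivalent to $P\otimes P$, we then have $(x-x')^TE_1(x-x')=0$ for $P\otimes P$-almost all $(x,x')$, so $\ip{E_1}{\Sigma_1}=0$. If $\Sigma_1$ is positive definite this gives $E_1=0$. The same argument applies to $E_2$, and Proposition \ref{matrices} concludes the proof. \hfill$\Box$

\bigskip
We can now state the main result.

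\begin{Theorem}\label{main}
Let $\varepsilon>0$, $\mu_1,\mu_2\in\R^d$ and $\Sigma_1,\Sigma_2\succeq0$. Then
$$\inf S_\varepsilon(P,Q)=\|\mu_1-\mu_2\|^2+L_\varepsilon(\Sigma_1,\Sigma_2),$$
where the infimum is over all $P,Q$ with means $\mu_1,\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$. If $(A,B)$ is a minimizer in (\ref{defL}), the infimum is approached as $p\downarrow0$ by
\begin{equation}\label{contaminated}
\begin{aligned}
P_p&=(1-p)N(\mu_1,A)+pN\big(\mu_1,A+\tfrac1p(\Sigma_1-A)\big),\\
Q_p&=(1-p)N(\mu_2,B)+pN\big(\mu_2,B+\tfrac1p(\Sigma_2-B)\big).
\end{aligned}
\end{equation}
The function $L_\varepsilon$ is the largest convex function below $G_\varepsilon$ on the set of pairs of positive semidefinite matrices. If $\Sigma_1$ and $\Sigma_2$ are positive definite and distinct, the infimum is not attained, and in particular $L_\varepsilon(\Sigma_1,\Sigma_2)<G_\varepsilon(\Sigma_1,\Sigma_2)$.
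\end{Theorem}

\noindent\textbf{Proof.} We begin with the construction. Take any feasible $(A,B)$ in (\ref{defL}), and put $C=\Sigma_1-A$, $D=\Sigma_2-B$ and $\tau=\Tr(C^{1/2}DC^{1/2})^{1/2}$. The laws (\ref{contaminated}) have the required moments. We claim that
\begin{equation}\label{Flimit}
\lim_{p\downarrow0}F(P_p,Q_p)=F(N(0,A),N(0,B))+\tau.
\end{equation}
Observe that $P_p$ is the law of $\xi=\xi_0+p^{-1/2}\chi\xi_1$, where $\xi_0\sim N(0,A)$, $\xi_1\sim N(0,C)$ and $\chi\sim\mbox{Bernoulli}(p)$ are independent. Similarly $Q_p$ is the law of $\eta=\eta_0+p^{-1/2}\chi'\eta_1$.

Any coupling $(\xi,\eta)$ can be extended to a Markov chain
$$(\xi_0,\chi,\xi_1)\ \to\ \xi\ \to\ \eta\ \to\ (\eta_0,\chi',\eta_1).$$
Then $\MI(\xi_0;\eta_0)\leq\MI(\xi;\eta)$. The vectors $p^{-1/2}\chi\xi_1$ and $p^{-1/2}\chi'\eta_1$ are centered with covariances $C$ and $D$, so their expected inner product is at most $\tau$ by (\ref{sdp}). Moreover,
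$$\big|\E\,\xi_0\cdot p^{-1/2}\chi'\eta_1\big|\leq(\E\,\chi'\|\xi_0\|^2)^{1/2}(\Tr D)^{1/2}\leq(p\,\E\|\xi_0\|^4)^{1/4}(\Tr D)^{1/2},$$
and the other cross term is bounded likewise. This proves the upper bound in (\ref{Flimit}).

For the lower bound take $(\xi_0,\eta_0)$ optimal for $F$, take $\chi'=\chi$, and let
$$\xi_1=C^{1/2}\zeta,\qquad\eta_1=D^{1/2}O\big(\rho\zeta+\sqrt{1-\rho^2}\,\zeta'\big).$$
Here $0<\rho<1$, the vectors $\zeta,\zeta'$ are standard normal, $O$ is an orthogonal matrix with $\Tr(C^{1/2}D^{1/2}O)=\tau$, and $(\xi_0,\eta_0),\chi,\zeta,\zeta'$ are independent. Then $\E\,\xi\cdot\eta=\E\,\xi_0\cdot\eta_0+\rho\tau$ and
$$\MI(\xi;\eta)\leq\MI(\xi_0;\eta_0)-p\log p-(1-p)\log(1-p)-\tfrac{pd}2\log(1-\rho^2).$$
Letting $p\downarrow0$ and then $\rho\uparrow1$ completes the proof of (\ref{Flimit}). We apply it to the three terms of (\ref{SF}) and obtain
\begin{equation}\label{Slimit}
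\lim_{p\downarrow0}S(P_p,Q_p)=G(A,B)+\Bu(C,D).
\end{equation}
Hence $\inf S\leq L$.

\medskip
For the converse assume first that $\Sigma_1,\Sigma_2$ are positive definite. By (\ref{sdp}), $L(\Sigma_1,\Sigma_2)$ is the minimum of the smooth function $G(A,B)+\ip{J}{\Gamma}$ on the compact convex set
$$A,B,\Gamma\succeq0,\qquad A+\Gamma_{11}=\Sigma_1,\qquad B+\Gamma_{22}=\Sigma_2.$$
Let $(A,B,\Gamma)$ be a minimizer. It also minimizes, on the same set, the linearization of the objective at $(A,B,\Gamma)$. This is a semidefinite program with the strictly feasible point $\frac12(\Sigma_1,\Sigma_2,\diag(\Sigma_1,\Sigma_2))$. Its dual is therefore attained and there is no duality gap \cite{VB}. Write the multipliers of the two equality constraints as $I-U$ and $I-V$. Dual feasibility and complementary slackness say precisely that $(U,V)$ is admissible for $(A,B)$ and $\ip{M}{\Gamma}=0$. The last condition reads
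\begin{equation}\label{slack}
\Bu(\Sigma_1-A,\Sigma_2-B)=\ip{J}{\Gamma}=\ip{I-U}{\Sigma_1-A}+\ip{I-V}{\Sigma_2-B}.
\end{equation}
Adding (\ref{euler}) we get
\begin{equation}\label{touch}
L(\Sigma_1,\Sigma_2)=\ip{I-U}{\Sigma_1}+\ip{I-V}{\Sigma_2}-\kappa(A,B).
\end{equation}
Proposition \ref{affine} now gives $S(P,Q)\geq L(\Sigma_1,\Sigma_2)$. If equality holds, then $A=B$ and $U=V=I$. In that case (\ref{slack}) vanishes, so $\Sigma_1=\Sigma_2$. This proves the assertion on attainment.

For arbitrary $\Sigma_1,\Sigma_2\succeq0$ we have
\begin{equation}\label{Lcont}
\lim_{\delta\downarrow0}L(\Sigma_1+\delta I,\Sigma_2+\delta I)=L(\Sigma_1,\Sigma_2).
\end{equation}
Indeed, a minimizer for $\delta=0$ is feasible for every $\delta>0$, and any limit point of minimizers as $\delta\downarrow0$ is feasible for $\delta=0$. Convolving $P$ and $Q$ with $N(0,\delta I)$ and using continuity of $S$, we obtain $S(P,Q)\geq L(\Sigma_1,\Sigma_2)$ in general.

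\medskip
It remains to identify the envelope. By (\ref{Slimit}), the affine function in (\ref{affinebound}) lies below $L$ everywhere. So (\ref{touch}) shows that $L$ has a supporting affine function at every positive definite pair. With (\ref{Lcont}), this proves that $L$ is convex. The choice $(A,B)=(\Sigma_1,\Sigma_2)$ gives $L\leq G$. Finally, if $\Phi\leq G$ is convex and $A,B,C,D$ are as at the beginning of the proof, then
$$\Phi(\Sigma_1,\Sigma_2)\leq(1-p)G(A,B)+pG(A+C/p,B+D/p).$$
By (\ref{GB}) and the homogeneity of $\Bu$, the right-hand side tends to $G(A,B)+\Bu(C,D)$. Hence $\Phi\leq L$. \hfill$\Box$

\begin{Remark}
If we replace $(A,B)$ by $(1-\delta)(A,B)+\delta(\Sigma_1,\Sigma_2)$ in (\ref{contaminated}), then for positive definite covariances we obtain mixtures of two nondegenerate normal laws. Letting $p\downarrow0$ and then $\delta\downarrow0$, we see that the infimum is the same over laws with smooth densities and finite entropy, where the cost of \cite{dBL} is finite.
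\end{Remark}

\medskip
One family of admissible pairs can be written down without solving any equation. To describe it we define
$$\psi(t)=-\tfrac12\log\Big(1-\big(1-\min(t,1/t)\big)^2\Big),\qquad t>0.$$
This function is continuous, vanishes only at $t=1$, increases on $[1,\infty)$ and satisfies $\psi(t)=\psi(1/t)$.

\begin{Theorem}\label{explicit}
For all $\Sigma_1,\Sigma_2\succeq0$ and every positive definite $T$,
\begin{equation}\label{Tbound}
L_\varepsilon(\Sigma_1,\Sigma_2)\geq\ip{I-T}{\Sigma_1}+\ip{I-T^{-1}}{\Sigma_2}-\tfrac\varepsilon2\Tr\psi(T).
\end{equation}
Assume now that $\Sigma_1,\Sigma_2$ are positive definite. If they commute, with eigenvalues $s_j$ and $s_j'$ in a common orthonormal basis, then
$$L_\varepsilon(\Sigma_1,\Sigma_2)=\sum_{j=1}^d\max_{t>0}\Big[(1-t)s_j+\big(1-\tfrac1t\big)s_j'-\tfrac\varepsilon2\psi(t)\Big].$$
Whether or not they commute, if $T_0$ is the positive definite solution of $T_0\Sigma_1T_0=\Sigma_2$, then as $\varepsilon\downarrow0$
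$$L_\varepsilon(\Sigma_1,\Sigma_2)=\Bu(\Sigma_1,\Sigma_2)-\tfrac\varepsilon2\Tr\psi(T_0)+O(\varepsilon^2),$$
while $G_\varepsilon(\Sigma_1,\Sigma_2)=\Bu(\Sigma_1,\Sigma_2)+O(\varepsilon^2)$.
\end{Theorem}

\noindent\textbf{Proof.} Let $b(t)=t(t-1)/(2t-1)$ for $t\geq1$ and $b(t)=0$ for $t<1$. Put $A_T=b(T^{-1})$ and $B_T=b(T)$. We claim that $(T,T^{-1})$ is admissible for $(A_T,B_T)$ and that $\kappa(A_T,B_T)=\Tr\psi(T)$. By diagonalization and symmetry it suffices to consider a scalar $T=t\geq1$. Then $A_T=0$ and $R_{B_T}=1-1/t$, so
$$U_0=1+b(t)\leq t,\qquad V_0=1/t,\qquad\kappa=-\tfrac12\log(1-R_{B_T}^2)=\psi(t).$$
This proves the claim. Now (\ref{Tbound}) follows from Proposition \ref{affine}, Theorem \ref{main} and (\ref{scaling}). We also have, by (\ref{euler}),
\begin{equation}\label{GT}
G(A_T,B_T)=\ip{I-T}{A_T}+\ip{I-T^{-1}}{B_T}-\Tr\psi(T).
\end{equation}

Let $d=1$ and, without loss of generality, $s'\geq s>0$. Choose $t\geq1$ with $s'=t^2s+\frac\varepsilon2b(t)$, and take $A=0$, $B=\frac\varepsilon2b(t)$ in (\ref{defL}). Since $\Bu(s,t^2s)=(1-t)s+(1-1/t)t^2s$, identity (\ref{GT}) shows that equality holds in (\ref{Tbound}). The commuting case follows by making this choice in each coordinate.

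Finally, $\Bu(\Sigma_1,\Sigma_2)=\ip{I-T_0}{\Sigma_1}+\ip{I-T_0^{-1}}{\Sigma_2}$, and $\Bu$ is smooth near $(\Sigma_1,\Sigma_2)$ with gradient $(I-T_0,I-T_0^{-1})$. The lower estimate for $L_\varepsilon$ is (\ref{Tbound}) with $T=T_0$. For the upper estimate we take $(A,B)=\frac\varepsilon2(A_{T_0},B_{T_0})$, which is feasible for small $\varepsilon$, and use (\ref{GT}) and Taylor's formula. For $G_\varepsilon$ we insert $g(u)=2\sqrt u-1-\frac12\log u+O(u^{-1/2})$, $u\to\infty$, in (\ref{G}) and (\ref{scaling}). The constant and logarithmic terms cancel. \hfill$\Box$

\bigskip
Under regularity assumptions, $S_\varepsilon$ approximates $\mathcal{W}_2^2$ with an error of order $\varepsilon^2$ \cite{Chizat}. Theorem \ref{explicit} shows that a lower bound which uses only two moments must pay a term of order $\varepsilon$, and it identifies that term.

\section{Comparison with the Gaussian value.}

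In this section we find the worst possible ratio between $L_\varepsilon$ and $G_\varepsilon$. The constant comes from the following form of the Riccati equation.

\begin{Proposition}\label{tools}
Let $A,B\succeq0$, $Z=U_0(A,B)-I$ and $\hat A=AR_A$. Then
\begin{equation}\label{diff}
B-A=Z+Z\hat A+\hat AZ+ZAZ,
\end{equation}
\begin{equation}\label{hat}
\hat A\preceq A,\qquad I+2A\preceq\sqrt2\,(I+2\hat A).
\end{equation}
Furthermore, $\kappa(A,B)\geq0$.
\end{Proposition}

\noindent\textbf{Proof.} Substituting $X=R_A+Z$ in (\ref{riccati}) and using $R_AAR_A+R_A=A$ gives (\ref{diff}). Since $I+2\hat A=(I+4A^2)^{1/2}$, (\ref{hat}) follows from
$$\sqrt{1+4s^2}\leq1+2s\leq\sqrt2\sqrt{1+4s^2},\qquad s\geq0.$$
For the last assertion we may assume, by continuity, that $A$ and $B$ are positive definite. Let $a_j,b_j$ be their eigenvalues in decreasing order. The function $\ell(x)=-\log h(e^x)$ is convex, because $\ell'(x)=\frac12\big(1-(1+4e^x)^{-1/2}\big)$. The logarithms of the eigenvalues of $AB$ are majorized by the numbers $\log a_j+\log b_j$ (see \cite[Section III.4]{Bhatia}). Therefore
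$$-\log|h(AB)|\leq\sum_j\ell(\log a_j+\log b_j)\leq\tfrac12\sum_j\big(\ell(2\log a_j)+\ell(2\log b_j)\big),$$
which says that $\kappa(A,B)\geq0$. \hfill$\Box$

\bigskip
For $d=1$, (\ref{diff}) gives $\partial_AG(A,B)=(A-B)/\sqrt{1+4A^2}+O(|A-B|^2)$. Since $G$ is smooth and vanishes on the diagonal, we recover the known expansion \cite[Theorem 6.1]{Lavenant}
\begin{equation}\label{local}
G(s,s+y)=\frac{y^2}{2\sqrt{1+4s^2}}+O(|y|^3),
\end{equation}
uniformly for $s$ and $s+y$ in bounded subsets of $[0,\infty)$.

\begin{Theorem}\label{sqrt2}
If $P$ and $Q$ are probabilities on $\R^d$ with means $\mu_1,\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$, then
$$S_\varepsilon(P,Q)\geq\|\mu_1-\mu_2\|^2+\frac1{\sqrt2}\,G_\varepsilon(\Sigma_1,\Sigma_2).$$
For every $d\geq1$ and $\varepsilon>0$, the constant $1/\sqrt2$ cannot be increased.
\end{Theorem}

\noindent\textbf{Proof.} By Theorem \ref{main} we have to show that $G\leq\sqrt2L$. Fix $\theta>\sqrt2$ and $\delta>0$. For $A,B,\Gamma\succeq0$ write $\Sigma_1=A+\Gamma_{11}$, $\Sigma_2=B+\Gamma_{22}$ and $m=\Tr(\Sigma_1+\Sigma_2)$, and consider
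$$\Psi(A,B,\Gamma)=\theta\big[G(A,B)+\ip{J}{\Gamma}\big]-G(\Sigma_1,\Sigma_2)+\delta m.$$
By (\ref{sdp}), $0\leq\Bu(\Sigma_1,\Sigma_2)\leq\Bu(A,B)+\ip{J}{\Gamma}$. Thus (\ref{GB}) gives $\Psi\geq\delta m-(\theta+1)c_d\log(2+m)$, and $\Psi$ attains its minimum. At a minimizer define
$$Z=U_0(\Sigma_1,\Sigma_2)-I,\qquad U=I+\theta^{-1}(Z+\delta I),$$
and define $V$ from $V_0(\Sigma_1,\Sigma_2)$ in the same way. In the notation of (\ref{adm}), the gradients of $\Psi$ with respect to $A$, $B$ and $\Gamma$ are $\theta E_1$, $\theta E_2$ and $\theta M$. At a minimum over the semidefinite cone, the gradient is positive semidefinite and annihilates the minimizer. Hence $(U,V)$ is admissible for $(A,B)$ and $M\Gamma=0$. The last equation implies
$$\Gamma_{22}=U\Gamma_{11}U,\qquad\Gamma_{11}=V\Gamma_{22}V.$$

We claim that $U\preceq(1+r)I$, where $r=\delta/(\theta-\sqrt2)$. Otherwise $Ue=(1+t)e$ for a unit vector $e$ and some $t>r$. Then $Ze=ze$ with $z=\theta t-\delta>\sqrt2\,t>0$. Put $s=e^T\Sigma_1e$. Proposition \ref{tools} for the pair $(\Sigma_1,\Sigma_2)$ gives
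\begin{equation}\label{lower}
e^T(\Sigma_2-\Sigma_1)e=z\,e^T(I+2\hat\Sigma_1)e+z^2s>t(1+2s)+t^2s.
\end{equation}
Now apply the same proposition to $(A,B)$. Here $U_0(A,B)-I=(U-I)-E_1$, and $E_1$ annihilates $A$ and $\hat A$. Therefore
$$e^T(B-A)e=t-e^TE_1e+2t\,e^T\hat Ae+t^2e^TAe\leq t+(2t+t^2)e^TAe.$$
Also $e^T(\Gamma_{22}-\Gamma_{11})e=(2t+t^2)e^T\Gamma_{11}e$. Adding these two relations contradicts (\ref{lower}), which proves the claim. By symmetry $V\preceq(1+r)I$. Since $M\succeq0$, the matrix $U$ is positive definite and $V\succeq U^{-1}$. So the spectrum of $U$ lies in $[(1+r)^{-1},1+r]$.

We can now estimate the minimum. We use (\ref{euler}) for both pairs, together with $\ip{M}{\Gamma}=0$. All linear terms cancel, and we are left with
$$\min\Psi=\kappa(\Sigma_1,\Sigma_2)-\theta\kappa(A,B)\geq-\theta\kappa(A,B).$$
Next, by (\ref{euler}), $V\succeq U^{-1}$, $G\geq L$ and (\ref{Tbound}),
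$$\kappa(A,B)\leq\ip{I-U}{A}+\ip{I-U^{-1}}{B}-L(A,B)\leq\Tr\psi(U)\leq d\,\psi(1+r).$$
Thus $\Psi\geq-\theta d\,\psi(1+r)$ everywhere. It follows that, for every pair of covariance matrices,
$$\theta L(\Sigma_1,\Sigma_2)-G(\Sigma_1,\Sigma_2)+\delta\Tr(\Sigma_1+\Sigma_2)\geq-\theta d\,\psi(1+r).$$
Letting $\delta\downarrow0$ and then $\theta\downarrow\sqrt2$ proves the inequality.

For optimality let $d=1$ and $x\downarrow0$. By (\ref{local}), $G(\frac12,\frac12+2x)=\sqrt2\,x^2+O(x^3)$, whereas
$$L\big(\tfrac12,\tfrac12+2x\big)\leq G(0,x)+\Bu\big(\tfrac12,\tfrac12+x\big)=x^2+O(x^3).$$
In dimension $d$ we take the same multiples of the identity, and (\ref{scaling}) covers every $\varepsilon$. \hfill$\Box$

\bigskip
In the original units, the worst ratio is approached when both covariances are close to $\frac\varepsilon4I$. Half of the difference between them is then placed in the Gaussian core and half in the outliers.

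\section{Debiased barycenters.}

One of the uses of the entropic Gelbrich bound indicated in \cite{dBL} is to bound the variation around a barycenter by its Gaussian counterpart. We close with the debiased version of that statement. Let $P_1,\ldots,P_k$ have means $\mu_i$ and covariance matrices $\Sigma_i$. Let $\lambda_i>0$ be weights with sum one, and put $\bar\mu=\sum_i\lambda_i\mu_i$.

\begin{Theorem}\label{bary}
With $Q$ ranging over the probabilities on $\R^d$ with finite second moment,
$$\inf_Q\sum_{i=1}^k\lambda_iS_\varepsilon(P_i,Q)\geq\sum_{i=1}^k\lambda_i\|\mu_i-\bar\mu\|^2+\frac1{\sqrt2}\inf_{\Sigma\succeq0}\sum_{i=1}^k\lambda_iG_\varepsilon(\Sigma_i,\Sigma).$$
The constant $1/\sqrt2$ cannot be increased, even for $d=1$, $k=2$ and equal weights.
\end{Theorem}

\noindent\textbf{Proof.} The inequality follows by applying Theorem \ref{sqrt2} to each term and minimizing over the mean and covariance of $Q$.

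For optimality take centered laws $P_1,Q,P_2$ of the form (\ref{contaminated}) with a common $p$. Give them core variances $0$, $x$, $2x$ and total variances $\frac12$, $\frac12+2x$, $\frac12+4x$, respectively. By (\ref{Slimit}) and (\ref{local}), both $S(P_1,Q)$ and $S(P_2,Q)$ tend to $x^2+O(x^3)$ as $p\downarrow0$.

On the Gaussian side, $X(\Sigma,s)$ is strictly increasing in $s$ by (\ref{riccati}). So $\partial_\Sigma G(s,\Sigma)=X(\Sigma,\Sigma)-X(\Sigma,s)$ has the sign of $\Sigma-s$, and the infimum over $\Sigma$ can be restricted to $[\frac12,\frac12+4x]$. By (\ref{local}) it equals $\sqrt2\,x^2+O(x^3)$. Letting $x\downarrow0$ completes the proof. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BLZ} L. Brugnerotto, H. Lavenant and S. Zhang. The Bures-Sinkhorn geometry as the entropic regularization of the Bures-Wasserstein geometry. arXiv:2612.34472, 2026.

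\bibitem{Cescon} R. Cescon, A. Martin and G. Ferrari-Trecate. On the global optimality of linear policies for Sinkhorn distributionally robust linear quadratic control. arXiv:2509.00956, 2025.

\bibitem{Chizat} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard and G. Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. arXiv:2006.08172, 2020.

\bibitem{Cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{dBL} E. del Barrio and J.-M. Loubes. The statistical effect of entropic regularization in optimal transportation. arXiv:2006.05199, 2020.

\bibitem{Feng} A. X. Feng. Long-time error bounds for the Sinkhorn Wasserstein gradient flow. arXiv:2611.38478, 2026.

\bibitem{Feydy} J. Feydy, T. S\'ejourn\'e, F.-X. Vialard, S. Amari, A. Trouv\'e and G. Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. In \emph{AISTATS}, 2019.

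\bibitem{Gelbrich} M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.}, 147:185--203, 1990.

\bibitem{Genevay} A. Genevay, G. Peyr\'e and M. Cuturi. Learning generative models with Sinkhorn divergences. In \emph{AISTATS}, 2018.

\bibitem{Janati} H. Janati, B. Muzellec, G. Peyr\'e and M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. arXiv:2006.02572, 2020.

\bibitem{Lavenant} H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer and L. Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987, 2024.

\bibitem{Mallasto} A. Mallasto, A. Gerolin and H. Q. Minh. Entropy-regularized 2-Wasserstein distance between Gaussian measures. arXiv:2006.03416, 2020.

\bibitem{Nutz} M. Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2022.

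\bibitem{OP} I. Olkin and F. Pukelsheim. The distance between two random vectors with given dispersion matrices. \emph{Linear Algebra Appl.}, 48:257--263, 1982.

\bibitem{Tukey} J. W. Tukey. A survey of sampling from contaminated distributions. In \emph{Contributions to Probability and Statistics}, Stanford University Press, 1960.

\bibitem{VB} L. Vandenberghe and S. Boyd. Semidefinite programming. \emph{SIAM Review}, 38:49--95, 1996.

\bibitem{Zou} J. Zou, J. Chen, A. \"Ozg\"ur and J. Wang. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041, 2026.

\end{thebibliography}

\end{document}
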